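# Online learning of ad auctions from utility-maximizing users: nearly tight regret when every slot is filled

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long a search engine needs to learn revenue-optimal quality scores in a generalized second price auction with $M$ ads, $L\ge2$ slots and fixed bids. The existing bandit formulation treats each of the $K\approx M^L$ ad lists as a separate source of information. We assume only that each user has a preference order over ad–slot pairs, and clicks her favorite displayed pair or nothing. The engine may assign arbitrary quality scores but must fill every slot. Let $\rho=\min\{1,L(\ln M/\ln T)^2\}$. For $M\ge L^2$ and $T\ge L^{4L}$, we show that the minimax regret over $T$ rounds is $\min\{\rho T,\sqrt{KT}\}$ up to a factor $O(\ln L)$. In particular, when $M$ is large in terms of $L$, reaching a small constant average regret takes $M^{\Theta(\sqrt L)}$ rounds. The lower bound holds for i.i.d. users. The upper bound holds for every sequence of users fixed in advance, and is attained by an algorithm that is not computationally efficient.

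**Keywords:** Armed bandit problem; Mechanism design; Online advertising; Random utility model

## 1. Introduction

Search engines sell the space next to their results through keyword auctions. In the generalized second price auction (GSP) [2], ads are ranked by the product of a bid and a quality score, and a clicked ad pays the least bid that would keep its position. The quality scores therefore determine both what users see and what advertisers pay.

Good scores depend on click behavior, which can be observed only by showing ads. He, Chen, Wang and Liu [1] formulated this task as the armed bandit problem with shared information (AB-SI). Users cannot see scores, so all scores that produce the same ad list form a cluster and share their observations. Each cluster has its own click distribution, which allows the ads on a page to affect one another.

This generality is expensive. With $M$ ads and $L$ slots there can be $K=M!/(M-L)!$ clusters, and the algorithm of [1] starts by trying all of them. A specific click model avoids this cost, but restricts how users may differ and how ads may compete.

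We ask how much information is shared *between* clusters merely because users maximize utility. Each user ranks the ad–slot pairs, together with the option of not clicking, in an arbitrary order. She then takes the best available option. This is the random utility model [3] on ad–slot pairs. It includes the single-click cascade model, the logit and probit models, and all mixtures of these.

We determine the minimax regret up to a logarithmic factor. As in [1], the bids are fixed and every slot is filled. We allow the engine to choose any positive quality scores. For $L\ge2$, $M\ge L^2$ and $T\ge L^{4L}$, the regret is

$$\min\Big\{T,\ \ TL\Big(\frac{\ln M}{\ln T}\Big)^2,\ \ \sqrt{KT}\Big\}$$

up to a factor $O(\ln L)$. This has two consequences.

* Let $1/L\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, and let $M$ be large in terms of $L$. The number of rounds needed for average regret $\varepsilon$ lies between $M^{\Omega(\sqrt{L/\varepsilon})}$ and $M^{O(\sqrt{L\ln(1/\varepsilon)/\varepsilon})}$.
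* Fix $\alpha\in(0,1]$, and let $T=K^\alpha$ and $M\ge L^{8/\alpha}$. The average regret lies between $\Omega(1/L)$ and $O(\ln L/L)$. Thus the engine can come within about $1/L$ of the optimum while leaving almost every list untried. To do much better, it needs about as many rounds as there are lists.

### 1.1. Related work

The first group of related works concerns shared feedback and ad auctions. For finitely many arms in unrelated clusters, the minimax regret is determined in [4], and it is at least of order $\sqrt{KT}$ for large $T$. In [5], $\sqrt T$ regret is obtained for single-slot auctions, against the auction that ranks by the true click-through rates.

The second group concerns learning lists. Regret polynomial in $M$ is known for particular models, such as the logit model [6] and models with a common order of attractiveness [7]. For heterogeneous users or submodular rewards, the benchmark is usually a $1-1/e$ fraction of the optimum [8,9] or a greedy solution [10]. Against the exact optimum, [11] shows that adversarial logit users force regret of order $\sqrt{M^LT}$ for large $T$, up to factors depending on $L$. Our main interest is in horizons shorter than $K$, where the dependence on $L$ decides whether anything can be learned.

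The closest work is that of Chierichetti et al. [12]. They show that choices from sets of size $\Theta(\sqrt n)$ are necessary and sufficient to predict a random utility model on $n$ items to a small constant error. That square root, like ours, comes from approximate inclusion–exclusion [13]. Their upper bound displays small sets, which an auction that fills every slot cannot do. Their lower bound concerns the size of the displayed sets, whereas ours concerns the number of adaptive experiments. Queries of full size were also studied in [14], for approximate coverage maximization. To our knowledge, nearly matching regret bounds for unrestricted utility-maximizing users were not known when $T\ll K$.

We use several existing techniques: exponential weights [15], color-coding [16], truncation of a series at a Poisson random index [17], and the duality between polynomial approximation and indistinguishable distributions [18]. The main new steps are Lemma 1, which lets arbitrary ads stand in for empty slots, and Lemma 4, which hides a good list inside a population of utility maximizers.

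## 2. Motivations

Let $M>L\ge2$, write $[n]=\{1,\dots,n\}$, and let the known bids be $b_1,\dots,b_M\in(0,1]$. Given scores $q\in(0,\infty)^M$, GSP sorts the ads by $q_ib_i$. If $\pi(r)$ is the ad of rank $r$, the price per click in slot $r\le L$ is

$$q_{\pi(r+1)}b_{\pi(r+1)}/q_{\pi(r)}\le b_{\pi(r)}.$$

A *list* is a sequence $S=(S_1,\dots,S_L)$ of distinct ads. For $0<\theta<1$, give ad $S_r$ the score $\theta^r/b_{S_r}$, and give every other ad $i$ the score $\theta^{L+1}/b_i$. GSP then displays $S$ and charges $\theta b_{S_r}$ in slot $r$.

Since $\theta$ can be arbitrarily close to one, the minimax regret is unchanged if the engine simply chooses a list and charges the bids. We use this description from now on. The resulting benchmark is at least as large as that of any restricted class of score functions, although our algorithm may use scores outside such a class.

The difficulty is to evaluate a list without showing it. If slots could be left empty, we could show a few of its ads at a time and combine the results. Here the remaining slots must hold other ads, which we call fillers, and a filler may take the click. No filler need be harmless, because ads that one group of users ignores may be the favorites of another group. We will choose the fillers adaptively and cancel their effect by a signed combination of experiments.

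## 3. An online learning framework for utility-maximizing users

In this section we define the bandit problem and then give an algorithm for it.

### 3.1. Armed bandit problem with utility-maximizing users

A *placement* is a pair $(i,r)$, meaning ad $i$ in slot $r$. The symbol $\bot$ means no click. A *user* $u$ is a strict total order on all placements and $\bot$. The *options* of a list $S$ are $\bot$ and the placements $(S_r,r)$, and the user chooses the option she ranks highest.

The engine observes this choice. Its loss $\ell(S,u)$ is $1-b_i$ if ad $i$ is clicked, and $1$ if there is no click. If it shows $P_t$ to user $u_t$ in round $t$, its regret is

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\ell(P_t,u_t)-\min_S\ \mathbb E\sum_{t=1}^T\ell(S,u_t).$$

Let $R^{\rm iid}(T)$ be the minimax regret, for the worst bids, when users are drawn independently from an unknown distribution. This is an AB-SI problem with $K$ clusters. Let $R^{\rm adv}(T)$ be the minimax regret when the users form an arbitrary sequence fixed in advance. Conditioning on the users shows that $R^{\rm iid}(T)\le R^{\rm adv}(T)$.

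### 3.2. The EW-SI algorithm

Our algorithm, exponential weights with shared information (EW-SI), maintains a distribution over lists. When it explores, it draws fillers from this distribution and inserts a few random ads. It then updates lists that agree with the inserted ads.

A *coloring* is a map $\chi:[M]\to[L]$. A list $S$ is *compatible* with $\chi$ if $\chi(S_r)=r$ for every $r$. Compatible lists can be mixed slot by slot without repeating an ad. Every list is compatible with a uniformly random coloring with probability $L^{-L}$.

For $A\subseteq[L]$, define the *credited loss* $\ell_A(P,u)$ to be $0$ if the user clicks a slot outside $A$, and $\ell(P,u)$ otherwise. The engine observes this quantity when it shows $P$.

For an integer $J$ with $2\le J\le L$, set

$$s=\frac1{2J},\qquad k=6J\ln J,\qquad D=\lceil8\sqrt{kL}\,\rceil,\qquad W=L^LM^{4D},\qquad \eta=\frac1{J^2W^2}.$$

Let $N$ be the number of subsets of $[L]$ of size at most $D$. With $\mathrm{Poi}(k)$ denoting a Poisson variable of mean $k$, define

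$$w_i(\delta)=(1-\delta)^i\Pr[\mathrm{Poi}(k)>i+2],\qquad \lambda_\delta(a)=\sum_{i=a}^{D}(-1)^{i-a}\binom{L-a}{i-a}w_i(\delta).$$

**Algorithm 1** *EW-SI*

Let $p_1$ be uniform on all lists. In each round $t=1,\dots,T$:

1. With probability $1-1/J$, show a list drawn from $p_t$, set $\hat\ell_t\equiv0$ and go to step 7.
2. Draw a uniform coloring $\chi$. If no list is compatible, show any list, set $Z_t\equiv\hat\ell_t\equiv0$ and go to step 7.
3. Draw fillers $B^1,\dots,B^J$ independently from $p_t$ conditioned on compatibility.
4. Draw a uniform nonempty set $I\subseteq[J]$. Form a list $B^I$ by copying each slot, independently, from $B^l$ with $l$ uniform in $I$.
5. Draw $A$ uniformly from the $N$ sets of at most $D$ slots. In each slot $r\in A$ of $B^I$, put a uniformly random ad of color $r$. Show the resulting list $P_t$.
6. For every compatible $S$ that agrees with $P_t$ on $A$, set
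$$Z_t(S)=L^L(2^J-1)N\Big(\prod_{r\in A}|\chi^{-1}(r)|\Big)(-1)^{|I|+1}\lambda_{|I|s}(|A|)\,\ell_A(P_t,u_t).$$
Set $Z_t(S)=0$ for all other lists, and let $\hat\ell_t=JZ_t$.
7. Let $p_{t+1}(S)$ be proportional to $p_t(S)e^{-\eta\hat\ell_t(S)}$.

The algorithm stores a weight for every list, so it saves experiments but not computation.

## 4. Regret analysis

In this section we prove the main theorem. Section 4.1 analyzes EW-SI, Section 4.2 gives lower bounds for all algorithms, and Section 4.3 combines them.

**Theorem 1.** (Minimax Regret) *There are absolute constants $c,C>0$ with the following property. Let $L\ge2$, $M\ge L^2$, $T\ge2$ and $\rho=\min\{1,L(\ln M/\ln T)^2\}$. Then*

$$R^{\rm iid}(T)\ge c\min\{\rho T,\ \sqrt{KT}\}.$$

*If also $T\ge L^{4L}$, then*

$$R^{\rm adv}(T)\le C\min\{\rho T\ln(e/\rho),\ \sqrt{KT}\}.$$

*The two bounds differ by a factor $O(\ln L)$.*

### 4.1. Upper bound

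**Theorem 2.** (Regret Bound for EW-SI) *Let $2\le J\le L<M$. For every sequence of users fixed in advance, the regret of EW-SI is at most $60T/J+J^2W^2\ln K$.*

We need three lemmas. The first expresses the loss of $S$ through pages that consist mostly of $S$. The second replaces these by pages that take at most $D$ ads from $S$. The third bounds the bias of $Z_t$.

Fix a user $u$, a coloring and a compatible list $S$. For a compatible list $B$ and $A\subseteq[L]$, let $g_B(A)=\ell_A(P,u)$, where $P$ equals $S$ on $A$ and $B$ elsewhere. Define

$$F_B(x)=\sum_{A\subseteq[L]}x^{|A|}(1-x)^{L-|A|}g_B(A).$$

For fixed compatible fillers $B^1,\dots,B^J$, define

$$H(S)=\sum_{\emptyset\ne I\subseteq[J]}(-1)^{|I|+1}\,\mathbb E\,F_{B^I}(1-|I|s),$$

where the expectation is over the mixing in step 4. Call a filler *harmless* if the user prefers none of its placements to her choice from $S$. For an option $o$ of $S$, let $\ell_o\in[0,1]$ be the loss when $o$ is chosen.

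**Lemma 1.** *We have*
$$-6s\le\ell(S,u)-H(S)\le7s+\mathbf 1\{\text{no filler is harmless}\}.$$

**Proof.** Give each slot an independent mark, equal to each $l\in[J]$ with probability $s$, and to $0$ with probability $1/2$. For $I\subseteq[J]$, let $A_I$ be the set of slots whose marks are outside $I$. Let $P_I$ equal $S$ on $A_I$, and equal $B^l$ on the slots with mark $l\in I$.

The mean of $\ell_{A_I}(P_I,u)$ is $\mathbb EF_{B^I}(1-|I|s)$ for $I\neq\emptyset$, and it is $\ell(S,u)$ for $I=\emptyset$. Hence

$$\ell(S,u)-H(S)=\mathbb E\sum_{I\subseteq[J]}(-1)^{|I|}\ell_{A_I}(P_I,u).\tag{1}$$

Consider an option $o$ of $S$ that is either $\bot$ or preferred to $\bot$. Define the following indicators.

* For $0\le l\le J$, let $\alpha_l=1$ if $S$ has no placement preferred to $o$ in a slot marked $l$.
* For $l\in[J]$, let $\beta_l=1$ if $B^l$ has no placement preferred to $o$ in a slot marked $l$, and the slot of $o$, if there is one, is not marked $l$.

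The indicator that $o$ is chosen from $P_I$ and credited is $\alpha_0\prod_{l\in[J]\setminus I}\alpha_l\prod_{l\in I}\beta_l$. Therefore (1) equals $\sum_o\ell_o\,\mathbb EX_o$, where

$$X_o=\alpha_0\prod_{l=1}^J(\alpha_l-\beta_l).$$

First let $o$ be the user's choice from $S$. Every $\alpha_l$ equals $1$, so $X_o\in\{0,1\}$. If $B^l$ is harmless, then $X_o=1$ requires the slot of $o$ to be marked $l$. Thus
$$0\le\mathbb EX_o\le s+\mathbf 1\{\text{no filler is harmless}\}.$$

Next suppose that exactly $a\ge1$ placements of $S$ are preferred to $o$. Condition on the marks of all slots except these $a$ slots and the slot of $o$. Let $\Lambda$ be the set of $l\in[J]$ for which $B^l$ has no placement preferred to $o$ in a conditioned slot marked $l$. The event $X_o\ne0$ requires two things.

* Every $l\in\Lambda$ is the mark of an unconditioned slot, since otherwise $\alpha_l=\beta_l=1$. In particular $|\Lambda|\le a+1$.
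* Each of the $a$ preferred slots has its mark in $\Lambda$. Indeed, its mark $l$ has $\alpha_l=0$, which forces $l\ne0$ and $\beta_l=1$.

The second event has conditional probability $(|\Lambda|s)^a$, and $|\Lambda|s\le1/2$ always. Hence $\mathbb E|X_o|\le(a+1)s\,2^{1-a}$. There is at most one option for each $a$, and $\sum_{a\ge1}(a+1)2^{1-a}=6$. Adding the two cases gives the lemma. □

**Lemma 2.** *For every compatible $B$ and every $0<\delta\le1/2$,*

$$\Big|F_B(1-\delta)-\sum_{|A|\le D}\lambda_\delta(|A|)\,g_B(A)\Big|\le\frac{6e^{-k\delta}}{\delta}+e^{-k}.$$

**Proof.** Write $F_B(x)=\sum_if_ix^i$, so that

$$f_i=\sum_{|A|\le i}(-1)^{i-|A|}\binom{L-|A|}{i-|A|}g_B(A),\qquad |f_i|\le2^i\binom Li.$$

The sum in the lemma equals $\sum_{i\le D}w_i(\delta)f_i$.

We first bound $F_B$ at $x=1/z$, where $z=1+\mathrm i\omega$ and $\omega$ is real. At such points $|x|^2+|1-x|^2=1$.

For an option $o$ of $S$, the indicator that $o$ is chosen and credited is either identically zero or a product of conditions on single slots. Its contribution to $F_B(x)$ is therefore $\ell_o$ times a product of factors from $\{0,1,x,1-x\}$. If $o$ is a placement, its own slot contributes $x$. Each slot in which $S$ has a placement preferred to $o$ contributes $0$ or $1-x$. Using $1-|1-x|\ge|x|^2/2$, we obtain

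$$|F_B(x)|\le1+\sum_{a\ge0}|x|\,|1-x|^a\le1+\frac2{|x|}\le3|z|.\tag{2}$$

We use two standard identities, valid for integers $n\ge1$ and real $\tau>0$:

$$\Pr[\mathrm{Poi}(k)\le n]=\int_k^\infty e^{-y}\frac{y^n}{n!}\,dy,\qquad\frac{\tau^n}{n!}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{\tau z}}{z^{n+1}}\,d\omega.$$

With $v=1-\delta$ and $n=i+2$, they give

$$F_B(v)-\sum_{i\le L}w_i(\delta)f_i=\frac1{2\pi v^2}\int_k^\infty e^{-y}\int_{\mathbb R}e^{vyz}\,\frac{F_B(1/z)}{z^3}\,d\omega\,dy.$$

By (2), the inner integral has modulus at most $3\pi e^{vy}$. Since $v\ge1/2$, the whole expression has modulus at most $6e^{-k\delta}/\delta$.

It remains to bound the terms with $D<i\le L$. They exist only if $D<L$, in which case $k<L$ and $D\ge8k$. Since $w_i(\delta)\le\Pr[\mathrm{Poi}(k)\ge i]\le k^i/i!$, each such term satisfies

$$|w_i(\delta)f_i|\le\frac{(2kL)^i}{(i!)^2}\le\Big(\frac{2e^2kL}{i^2}\Big)^i\le4^{-i}.$$

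Their sum is at most $4^{-D}\le e^{-k}$. □

The estimate $Z_t$ may badly understate the loss of an individual list. The next lemma shows that it never overstates a loss by much, and that it is accurate on average under $p_t$.

**Lemma 3.** *Conditionally on the past and on exploring in round $t$, every list $S$ satisfies $|Z_t(S)|\le W$ and $\mathbb EZ_t(S)\le\ell(S,u_t)+28/J$. Moreover,*

$$\sum_Sp_t(S)\,\mathbb EZ_t(S)\ge\sum_Sp_t(S)\,\ell(S,u_t)-30/J.$$

**Proof.** We have $|\lambda_\delta(a)|\le N\le(L+1)^D\le M^D$. Since $J\le D$, we also have $2^J\le M^D$. The product over $A$ is at most $M^D$, so $|Z_t(S)|\le W$.

Given $\chi$ and the fillers, averaging over steps 4 and 5 shows that $Z_t(S)$ has mean $L^L\widetilde H(S)$ if $S$ is compatible, and $0$ otherwise. Here

$$\widetilde H(S)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\,\mathbb E\sum_{|A|\le D}\lambda_{|I|s}(|A|)\,g_{B^I}(A).$$

Since $e^{-ks}=J^{-3}$, Lemma 2 gives

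$$|\widetilde H(S)-H(S)|\le12J\big((1+J^{-3})^J-1\big)+2^Je^{-k}\le\frac{25}J.\tag{3}$$

The list $S$ is compatible with probability $L^{-L}$, so (3) and Lemma 1 give the upper bound on $\mathbb EZ_t(S)$.

For the last claim, draw $S$ from $p_t$, draw $\chi$ uniformly among the colorings compatible with $S$, and draw the fillers as in step 3. Under this law,
$$\mathbb E\widetilde H(S)=\sum_Sp_t(S)\,\mathbb EZ_t(S).$$

Every list is compatible with the same number of colorings. Hence, given $\chi$, the lists $S,B^1,\dots,B^J$ are independent and identically distributed. If no filler is harmless, the user's choice from $S$ is strictly worse than her choice from each of the other $J$ lists. By symmetry this has probability at most $1/(J+1)$. Lemma 1 and (3) now bound the average understatement by
$$7s+\frac1{J+1}+\frac{25}J\le\frac{30}J.\qquad\square$$

**Proof of Theorem 2.** Since $\eta|\hat\ell_t(S)|\le1$, the usual analysis of exponential weights [15], based on $e^{-y}\le1-y+y^2$ for $|y|\le1$, gives for every list $S^*$

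$$\sum_{t,S}p_t(S)\hat\ell_t(S)-\sum_t\hat\ell_t(S^*)\le\frac{\ln K}\eta+\eta\sum_{t,S}p_t(S)\hat\ell_t(S)^2.$$

Given the past, $\hat\ell_t(S)$ has the mean described in Lemma 3, and its second moment is at most $JW^2$. The expected right side is therefore at most $J^2W^2\ln K+T/J$. Replacing the estimates by the true losses costs at most $58T/J$ by Lemma 3. The exploration rounds cost at most another $T/J$. □

### 4.2. Lower bound

**Theorem 3.** (Regret Lower Bounds) *There are absolute constants $m_0$ and $\kappa>0$ such that the following hold for $L\ge2$ and $M\ge L^2$.*

*(i) If $m$ is an integer with $m_0\le m\le L-1$, and $T\le M^{\kappa\sqrt{mL}/2}$, then $R^{\rm iid}(T)\ge T/(8(m+2))$.*

*(ii) For every $T$, $R^{\rm iid}(T)\ge\min\{T/(8(L+1)),\ \sqrt{KT}/16\}$.*

The proof uses two lemmas. The first builds a population of users from a sequence of coefficients. The second chooses the coefficients so that the best list is hidden.

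Set all bids to $1$ and fix a hidden list $S^*$. Slot $r$ of a displayed list is a *hit* if it holds $S^*_r$, and a *miss* otherwise. Define

$$\nabla^m\varphi=\sum_{i=0}^m(-1)^i\binom mi\varphi(i),\qquad\varphi_h(j)=\binom{L-1-j}{h-1}\Big/\binom{L-1}{h-1}.$$

For $1\le h\le L$, the function $\varphi_h$ agrees on $\{0,\dots,L-1\}$ with a polynomial of degree $h-1$.

**Lemma 4.** *Let $0\le m\le L-1$, and let the real numbers $\psi_0,\dots,\psi_{L-1}$ satisfy $\sum_j(j+2)|\psi_j|\le1$. There is a distribution $Q$ on $[L]\cup\{\bot\}$, and for every $S^*$ a distribution of users, with the following property. The response to any list with $h$ hits is obtained from $Q$ by moving a signed mass $\Delta(h)$ from $\bot$ to the hits, in equal shares. Here $\Delta(0)=0$ and, for $h\ge1$,*

$$\Delta(h)=\frac{h}{2(m+2)L}\Big(\nabla^m\varphi_h-\sum_j\psi_j\varphi_h(j)\Big).$$

**Proof.** We first construct groups of users whose combined response reveals nothing. Arrange some distinct slots, and possibly $\bot$, as the nodes of a cycle. Declare either the hits or the misses to be *open*, and the other kind to be closed. The node $\bot$ is always open.

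For each node $v$, define a user $U_v$ as follows. If $v$ is closed, she chooses $v$. If $v$ is open, she chooses the next open node on the cycle, which is $v$ itself if there is no other.

This behavior comes from a preference order. It lists the closed placements of $v$ first, then the open placements of the following nodes in cyclic order, ending with those of $v$, and then everything else. If $\bot$ is a node, it takes its place in this cyclic order. Remaining ties are broken arbitrarily.

On every list, each node is chosen by exactly one of these users. A uniformly random $U_v$ therefore chooses a uniformly random node, whatever the list and whatever $S^*$.

We use three kinds of cycle, and modify one user in each.

(a) The cycle is $(\bot,v_0,\dots,v_m)$, with misses open. In the order of $U_\bot$, move $(S^*_{v_0},v_0)$ immediately above $\bot$. Her choice changes exactly when $v_0,\dots,v_m$ are all hits. It then changes from $\bot$ to $v_0$.

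(b) The cycle is $(v_0,\dots,v_j,\bot)$, with hits open. In the order of $U_{v_0}$, move $(S^*_{v_0},v_0)$ immediately above $\bot$. Her choice changes exactly when $v_0$ is a hit and $v_1,\dots,v_j$ are misses. It then changes from $\bot$ to $v_0$.

(c) The cycle is $(v_0,\dots,v_j)$, with hits open. In the order of $U_{v_0}$, move $\bot$ immediately above $(S^*_{v_0},v_0)$. Her choice changes on the same event as in (b), but from $v_0$ to $\bot$.

To draw a user, first select a kind of cycle:

* kind (a) with probability $1/2$;
* for each $j$ with $\psi_j<0$, kind (b) with probability $(j+2)|\psi_j|/(2(m+2))$;
* for each $j$ with $\psi_j>0$, kind (c) with probability $(j+1)\psi_j/(2(m+2))$.

These probabilities sum to at most one. With the remaining probability, take a user who never clicks. If a cycle was selected, draw its slots as a uniform tuple of distinct slots, and take the user of a uniform node.

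Let $Q$ be the response distribution without the modifications. The modified user in (a) has mass $1/(2(m+2))$, and the modified user for index $j$ has mass $|\psi_j|/(2(m+2))$.

Each hit equals $v_0$ with probability $1/L$. Given this, $v_1,\dots,v_j$ are all misses with probability $\varphi_h(j)$. By inclusion–exclusion, $v_1,\dots,v_m$ are all hits with probability $\nabla^m\varphi_h$. Adding the changes gives the formula. □

The next lemma uses two classical inequalities. Let $\xi$ be a real polynomial of degree at most $d$, and let $n\ge d$ be a positive integer.

* Coppersmith–Rivlin [19]: there are absolute constants $a_0,b_0>0$ such that $\max_{[0,n]}|\xi|\le a_0e^{b_0d^2/n}\max_{i\in\{0,\dots,n\}}|\xi(i)|$.
* V. Markov's inequality [20], in a weakened form: $\max_{[0,n]}|\xi^{(j)}|\le\frac{(2d^2/n)^j}{j!}\max_{[0,n]}|\xi|$ for all $j\ge1$.

**Lemma 5.** *There are absolute constants $m_0$ and $\kappa>0$ with the following property. Let $m_0\le m\le L-1$ and $d=\lfloor\kappa\sqrt{mL}\rfloor$. Then there exist $\psi_0,\dots,\psi_{L-1}$ with $\sum_j(j+2)|\psi_j|\le1$ such that $\sum_j\psi_j\varphi(j)=\nabla^m\varphi$ for every polynomial $\varphi$ of degree at most $d$.*

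**Proof.** The norm $\sum_j(j+2)|\psi_j|$ on $\mathbb R^L$ is dual to $\max_j|\varphi(j)|/(j+2)$. By the Hahn–Banach theorem, it suffices to show that $|\nabla^m\varphi|\le1$ whenever $\deg\varphi\le d$ and $|\varphi(j)|\le j+2$ for $0\le j\le L-1$.

We take $m_0\ge3$ and $\kappa\le1/4$, and put $n=L-2$. Then $d\le n$ and $d^2\le4\kappa^2(m-1)n$. Write $\varphi(j)=\varphi(0)+j\,\xi(j-1)$. The polynomial $\xi$ satisfies $|\xi|\le5$ on $\{0,\dots,n\}$, and $\nabla^m\varphi=-m\nabla^{m-1}\xi$.

By the mean value theorem for finite differences, $|\nabla^{m-1}\xi|\le\max_{[0,n]}|\xi^{(m-1)}|$. The two inequalities above give

$$|\nabla^m\varphi|\le5a_0m\big(8e\kappa^2e^{4b_0\kappa^2}\big)^{m-1}.$$

Choose $\kappa$ so that the quantity in parentheses is at most $1/2$. Then choose $m_0$ so that $5a_0m2^{1-m}\le1$ for all $m\ge m_0$. □

**Proof of Theorem 3.** (i) Apply Lemma 4 with the coefficients of Lemma 5. Every list with at most $d+1$ hits then has response distribution exactly $Q$. On the other hand, $\varphi_L(j)=\mathbf 1\{j=0\}$ and $|\psi_0|\le1/2$. So the expected revenue of $S^*$ exceeds that of all these lists by

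$$\Delta(L)=\frac{1-\psi_0}{2(m+2)}\ge\frac1{4(m+2)}.$$

Draw $S^*$ uniformly, and first feed the algorithm independent responses from $Q$. Its lists are then independent of $S^*$. Each of them has at least $d+2$ hits with probability at most

$$\frac{\binom L{d+2}}{M(M-1)\cdots(M-d-1)}\le\Big(\frac LM\Big)^{d+2}\le M^{-(d+2)/2}.$$

Since $T\le M^{(d+1)/2}$ and $M\ge4$, no such list is shown with probability at least $1/2$. The true interaction has the same law until the first such list is shown. With probability at least $1/2$, therefore, every displayed list is suboptimal by at least $\Delta(L)$. This proves (i).

(ii) Let $\Delta=\min\{1/(4(L+1)),\sqrt{K/T}/8\}$. With probability $1/2$ use cycle (a) on all $L$ slots in random order, and otherwise use a user who never clicks. Apply the modification only with probability $2(L+1)\Delta$.

Every list other than $S^*$ is now clicked with probability $\mu=L/(2(L+1))\in[1/3,1/2]$, and $S^*$ is clicked with probability $\mu+\Delta$. The clicked slot is always uniform. The Kullback–Leibler divergence from the first response distribution to the second is at most $8\Delta^2$.

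We finish as in [15]. Let $n_S$ count the rounds in which $S$ is shown. Let $\mathbb E_S$ refer to $S^*=S$, and let $\mathbb E_0$ refer to the unmodified users. The chain rule and Pinsker's inequality give
$$\mathbb E_Sn_S\le\mathbb E_0n_S+2T\Delta\sqrt{\mathbb E_0n_S}.$$
The average over $S$ is at most $T/K+2T\Delta\sqrt{T/K}\le T/2$. Hence some $S^*$ causes regret at least $\Delta T/2$. □

The proof of (i) does not rely on sampling noise. It still applies if the engine is told the exact response distribution of every list it shows.

### 4.3. The minimax regret

**Proof of Theorem 1.** For the lower bound, let $C_0=\max\{m_0,4/\kappa^2\}$ and $m=\lceil C_0/\rho\rceil$. Then $m\ge m_0$ and $T\le M^{\kappa\sqrt{mL}/2}$. If $m\le L-1$, Theorem 3(i) gives regret $\Omega(\rho T)$. Otherwise $\rho\le2C_0/L$, and Theorem 3(ii) gives the claim.

For the upper bound, the algorithm of [21] has regret $O(\sqrt{KT})$ in any $K$-armed bandit problem with losses in $[0,1]$ fixed in advance. If $T>K^2$, then $\sqrt{KT}\le T^{3/4}=O(\rho T)$, so both bounds of the theorem are $\Theta(\sqrt{KT})$.

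Now let $T\le K^2$. Then $1/\rho\le4L$, so the two bounds differ by a factor $O(\ln L)$. Put

$$J=\Big\lfloor\frac{c_1}{\rho\ln(e/\rho)}\Big\rfloor,\qquad c_1=\frac1{6\cdot162^2}.$$

If $J<2$, the trivial bound $T$ is already $O(\rho T\ln(e/\rho))$. Otherwise $\rho<1$, $J\le L$ and $J\ln J\le c_1/\rho$. It follows that

$$18D\le162\sqrt{6JL\ln J}\le\frac{\ln T}{\ln M}.$$

Since $J^3\ln K\le L^4\ln M\le M^3\le M^D$, we get
$$J^3W^2\ln K\le L^{2L}M^{9D}\le\sqrt T\cdot\sqrt T=T.$$
Theorem 2 now bounds the regret by $61T/J=O(\rho T\ln(e/\rho))$. □

The two consequences stated in the introduction follow by substitution, using $M^{L/2}\le K\le M^L$.

## 5. Two variants

In this section we examine the roles of two rules: that an ad may appear in any slot, and that all slots must be filled.

### 5.1. Ads tied to slots

Suppose that the ads are divided into $L$ pools of equal size, and slot $r$ must hold an ad from pool $r$. There are now $K=(M/L)^L$ lists. Each ad has only one placement, so the users form an ordinary random utility model on the ads.

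**Corollary 1.** *In this variant, if $L\ge2$ and $M\ge L^4$, both bounds of Theorem 1 hold for every $T\ge2$.*

**Proof.** Use the pools as a fixed coloring. The factor $L^L$ disappears from $Z_t$ and $W$, and with it the condition $T\ge L^{4L}$. In Theorem 3(i), the probability of at least $d+2$ hits is at most $(L^2/M)^{d+2}\le M^{-(d+2)/2}$. All other steps are unchanged. □

### 5.2. Empty slots

Return to the original setting, but let the engine leave any slots empty while exploring. The benchmark is still the best full list. The following bound adapts the small-set argument of [12], and we include it for comparison.

**Proposition 1.** *In this variant, for $0<\varepsilon\le1/2$ there is an algorithm whose regret on every fixed sequence of users is at most $O(\varepsilon T)+\varepsilon^{-2}M^{O(\sqrt{L\ln(L/\varepsilon)})}$.*

**Proof.** By [22], the AND of at most $L$ bits is within $\varepsilon/(L+1)$ of a multilinear polynomial of degree $d=O(\sqrt{L\ln(L/\varepsilon)})$. By Möbius inversion, its coefficients have absolute value at most $2^{d+1}$.

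For an option $o$ of $S$ and each slot $r$ other than that of $o$, let $y_r$ indicate that the user prefers $o$ to $(S_r,r)$. She chooses $o$ exactly when $o$ is not below $\bot$ and every $y_r$ equals $1$. Each monomial in the $y_r$, multiplied by the indicator that $o$ is not below $\bot$, indicates that she chooses $o$ from a partial list of at most $d+1$ ads.

Showing a uniformly random partial list of at most $d+1$ ads therefore gives importance-weighted estimates of all losses, with bias at most $\varepsilon$ and magnitude $M^{O(d)}$. The proof of Theorem 2, with exploration probability $\varepsilon$, gives the bound. □

For $M\ge L^2$, fixed $\alpha\in(0,1]$ and $T=K^\alpha$, this gives average regret $O(L\,2^{-\Omega(L)})$. With full pages, Theorem 3(ii) gives average regret $\Omega(1/L)$. The requirement to fill every slot thus increases the regret by a factor exponential in $L$.

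## 6. Conclusion and future work

We have studied the learning of GSP quality scores from utility-maximizing users who click at most once, when bids are fixed and all slots are filled. For $M\ge L^2$ and $T\ge L^{4L}$, we determined the minimax regret up to a factor $O(\ln L)$. For large $M$, utility maximization alone reduces the number of rounds needed for a small constant accuracy from about $M^L$ to $M^{\Theta(\sqrt L)}$.

Three questions remain open. The first is whether the factor $\ln(e/\rho)$ and the condition $T\ge L^{4L}$ can be removed. The second is whether the lower bound persists when ads may appear in any slot but preferences do not depend on the slot, since our construction uses that dependence. The third is what can be achieved when even the exploration must use scores from a prescribed class.
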